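# When Does Q-Score Matching Converge? A Two-Sided Optimality Condition and a Sharp Gain Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-score matching trains a diffusion policy by repeatedly replacing its score $\Psi$ with $\alpha\nabla_aQ^\Psi$. The theorem behind it (Psenka et al., 2024) says that an optimal score points along the action gradient of its Q-function. It does not say whether aligned scores exist, whether they are good, or whether the iteration finds them. We answer these questions for action noise of size at least $\sigma>0$, allowing degenerate state noise and nonsmooth Q-functions. Each gain $\alpha$ has exactly one aligned score, and this score is $O(1/\alpha)$-optimal. With $\kappa=\alpha/(\sigma^2\log(1/\gamma))$, the worst-case local convergence rate of the iteration is exactly $\kappa/\pi$. For $\kappa<\pi$, a fixed warm-up of the gain gives convergence in every environment. For every $\kappa>\pi$, the iteration fails to converge in an explicit smooth environment. We also find the exact rate for every damping factor, and show that no damping is safe once $\kappa\ge8$. A fixed extrapolation rule restores convergence at every gain.

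## 1 Introduction

A diffusion policy produces actions by following a learned vector field, its score, under added noise. Psenka, Escontrela, Abbeel and Ma (2024) proposed to learn this field by regressing it onto a multiple of $\nabla_aQ$, a method they named Q-score matching (QSM). Their main theorem (Theorem 4.3 there) is a necessary condition: a maximizer among bounded Lipschitz scores is a positive multiple of $\nabla_aQ$ at reachable points where that gradient is nonzero. They take this as support for iterating the match, and they leave convergence rates open.

We strengthen the theorem in two steps. First, we make the condition two-sided and quantitative. Second, and this is our main result, we determine the sharp range of gains for which the aligned score is stable under matching, together with the exact worst-case rate. The convergence constants do not depend on the dimensions, the Lipschitz constants or the reward. Our one additional hypothesis is that the action noise is nondegenerate, as it is for Langevin sampling.

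Section 2 fixes the model, Section 3 treats the optimality condition, and Section 4 treats the iteration. Proofs are in the appendix.

### 1.1 Related work

#### 1.1.1 Diffusion policies

**Q-score matching:** The closest follow-up is Hua, Gu and Tang (2025). They add a quadratic score cost to the Q-function, derive its Hamilton–Jacobi–Bellman equation, and prove one-step improvement for $C^2$ critics. We keep the original, unpenalized critic.

**Boltzmann targets:** Luo et al. (2026) prove convergence of a Langevin-type actor to its Boltzmann target with the critic held fixed. Our subject is the feedback between actor and critic. In finite MDPs, Asadi and Littman (2017) showed that this feedback can destabilize Boltzmann policies.

#### 1.1.2 Stochastic optimal control

**Policy iteration:** Exponential or faster convergence is known for Howard's method (Kerimkulov, Šiška and Szpruch, 2020; Ma, Wang and Zhang, 2024) and for related flows (Bai et al., 2026). In these methods the critic includes the control cost that defines the improvement step. A QSM step is greedy for a quadratic cost that its critic omits, so those results do not apply.

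**Backward equations:** An aligned score corresponds to a quadratic backward SDE (Kobylanski, 2000), and specifically to a measure solution in the sense of Ankirchner, Imkeller and Popier (2009). Contraction for small data followed by continuation is an idea of Tevzadze (2008).

**Complex exponentials:** Delbaen and Tang (2010) estimate spectral radii of stochastic integration operators using complex stochastic exponentials. Émery's example of Brownian motion stopped at $\pm\pi/2$ (see Jackson, 2022) contains the mechanism behind our constant $\pi$. We build on both ideas. What is new is the exact spectral region for QSM, its realization by smooth environments, and the resulting convergence theory.

## 2 Problem formulation

### 2.1 Notation

We write $x=(s,a)$ for a Euclidean state–action pair and $X_t$ for its trajectory. The discount is $\gamma\in(0,1)$, and $\lambda=\log(1/\gamma)$. The space of continuous functions vanishing at infinity is $C_0(\mathbb R)$.

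### 2.2 Definitions

The dynamics are those of Psenka et al.:
$$ds=F(s,a)\,dt+\Sigma_s(s,a)\,dB^s_t,\qquad da=\Psi(s,a)\,dt+\Sigma_a(s,a)\,dB^a_t.\tag{1}$$
An *environment* consists of globally Lipschitz $F,\Sigma_s,\Sigma_a$ and a Borel reward $r(s,a)\in[0,1]$. We assume that $\Sigma_a$ is symmetric with $\Sigma_a\succeq\sigma I$ for some $\sigma>0$. The state noise may vanish. For an initial law $\nu$, set
$$R_\Psi f(x)=\mathbb E^\Psi_x\int_0^\infty\gamma^tf(X_t)\,dt,\qquad Q^\Psi=R_\Psi r,\qquad J(\Psi)=\int Q^\Psi d\nu,$$
$$\|\Phi\|_\Psi^2=\sup_xR_\Psi|\Sigma_a^{-1}\Phi|^2(x).$$
A Borel score is *admissible* if $\|\Psi\|_0<\infty$. Every bounded score is admissible. We identify scores at distance zero, and solve (1) by a Girsanov change of measure from $\Psi=0$.

We define $\nabla_aQ^\Psi$ by the covariation
$$d\langle Q^\Psi(X),B^a\rangle_t=(\Sigma_a\nabla_aQ^\Psi)(X_t)\,dt.$$
This field always exists (Lemma A.1), and it is the usual gradient when $Q^\Psi$ is $C^1$. The norms $\|\cdot\|_\Psi$ are all equivalent, and they control returns (Lemmas A.2 and A.3):
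$$\lambda\|Q^\Phi-Q^\Psi\|_\infty\le\tfrac12\|\Phi-\Psi\|_\Psi.\tag{2}$$

### 2.3 The matching iteration

A *gain* is a Borel function $\alpha(s,a)$ with $0<\inf\alpha\le\sup\alpha<\infty$. Its *effective gain* is
$$\kappa=\frac{\sup\alpha}{\lambda\sigma^2}.$$
Let $\mathcal T\Psi=\alpha\nabla_aQ^\Psi$. We call $\Psi$ *aligned* if $\Psi=\mathcal T\Psi$, and we study
$$\Psi_{k+1}=(1-\eta)\Psi_k+\eta\,\mathcal T\Psi_k,\qquad0<\eta\le1.\tag{3}$$
The case $\eta=1$ is the QSM update with exact critic and exact regression. Smaller $\eta$ models a partial fit.

## 3 The optimality condition and its converse

**Theorem 3.1 (Optimality condition, two-sided form).**

**(a)** *Every gain $\alpha$ has exactly one admissible aligned score $\Psi_\alpha$. For every admissible $\Phi$,*
$$Q^\Phi-Q^{\Psi_\alpha}=R_\Phi\left[\frac{|\Phi|^2-|\Phi-2\Psi_\alpha|^2}{4\alpha}\right].\tag{4}$$
*Thus $\Psi$ is aligned if and only if $2\Psi$ maximizes $Q^\Phi-R_\Phi[|\Phi|^2/(4\alpha)]$ from every starting point. Moreover, $|\Phi|\le C$ implies $Q^\Phi\le Q^{\Psi_\alpha}+C^2/(4\lambda\inf\alpha)$.*

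**(b)** *For a Lipschitz score with $|\Psi|\le C$, the following are equivalent:*

1. *$\Psi$ maximizes $J$ among Lipschitz scores bounded by $C$.*
2. *$\Psi\cdot\nabla_aQ^\Psi=C|\nabla_aQ^\Psi|$ almost everywhere for the occupation measure $\nu R_\Psi$.*
3. *$\Psi$ maximizes $J$ among all Borel scores bounded by $C$.*

The proof is in Appendix A.3. The implication $1\Rightarrow2$ recovers the condition of Psenka et al. and identifies its multiplier. Part (b) is a form of the classical martingale optimality principle (Davis and Varaiya, 1973). Part (a) shows that the target of QSM is half the optimizer of a penalized problem of the kind studied by Hua et al.

## 4 Convergence of matching the score to the Q-function

Write $\|\cdot\|_*=\|\cdot\|_{\Psi_\alpha}$.

**Definition 4.1.** Fix $\kappa$. An update rule *converges uniformly at rate $\rho<1$* if there are constants $\delta,N>0$ and integers $M,n$ such that the following hold for all environments, discounts and gains with effective gain at most $\kappa$.

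1. If $\|\Psi_0-\Psi_\alpha\|_*\le\delta$, then for all $k$,
$$\|\Psi_k-\Psi_\alpha\|_*\le N\rho^k\|\Psi_0-\Psi_\alpha\|_*.\tag{5}$$
2. Starting from $\Psi=0$ and taking $n$ steps with each of the gains $\alpha/M,2\alpha/M,\dots,\alpha$ ends within $\delta$ of $\Psi_\alpha$.

The second property, the *warm-up*, means that no good initial guess is needed.

Our lower bounds use *simple* environments. These have one action, at most three states, $\Sigma_s=0$, smooth coefficients, and a smooth reward that depends only on the state. They satisfy the hypotheses of Psenka et al.

### 4.1 Exact matching

**Theorem 4.2 (Sharp threshold, exact matching).** *Let $\eta=1$.*

**(a)** *Every admissible $\Psi_0$ satisfies $\|\Psi_k-\Psi_\alpha\|_*\le\kappa^k\|\Psi_0-\Psi_\alpha\|_*$.*

**(b)** *If $\kappa<\pi$, the iteration converges uniformly at every rate $\rho\in(\kappa/\pi,1)$.*

**(c)** *Fix any $\gamma$, $\sigma$ and constant $\alpha$. For each $0<\rho<\kappa/\pi$, there is a simple environment with $\Sigma_a\equiv\sigma$ in which (5) fails for every $\delta$ and $N$.*

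**(d)** *If moreover $\kappa>\pi$, there is a simple environment with $\Sigma_a\equiv\sigma$ and a residual set of $f\in C_0(\mathbb R)$ for which the iteration from $\Psi_0=f(s_1+a)$ does not converge. Nor does $Q^{\Psi_k}$ converge uniformly to $Q^{\Psi_\alpha}$.*

The proofs are in Appendices A.4 and A.5. For Langevin noise $\Sigma_a=\sqrt2I$, the threshold is $\alpha=2\pi\log(1/\gamma)$.

Full matching steps need not improve the policy. If $\kappa<1$ and $\Psi_\alpha\ne0$, the iteration from $2\Psi_\alpha$ converges to $\Psi_\alpha$, which is worse by (4).

### 4.2 Damped matching

Define the figure-eight region
$$\Lambda=\left\{te^{i\varphi}:0\le t\le\frac{|\sin\varphi|}{2g(|\cot\varphi|)}\right\},\qquad g(c)=c+\int_0^\infty\frac{du}{u^2+2cu+1},$$
where the bound on $t$ is zero if $\sin\varphi=0$. Set
$$\rho(\kappa,\eta)=\max_{\mu\in\kappa\Lambda}|1-\eta+\eta\mu|.$$

**Theorem 4.3 (Sharp threshold, damped matching).** *The iteration (3) converges uniformly at every rate $\rho$ with $\rho(\kappa,\eta)<\rho<1$.*

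*Conversely, fix $\gamma$, $\sigma$ and a constant $\alpha$. For each $0<\rho<\rho(\kappa,\eta)$, there is a simple environment in which (5) fails for every $\delta$ and $N$. If $\rho(\kappa,\eta)>1$, there is one in which $\Psi_\alpha$ is unstable: some orbits starting arbitrarily close to it leave a fixed neighborhood.*

*We have $\rho(\kappa,1)=\kappa/\pi$. If $\kappa<2\pi$, then $\rho(\kappa,\eta)<1$ for small $\eta$. If $\kappa\ge8$, then $\rho(\kappa,\eta)>1$ for every $\eta$.*

The proofs are also in Appendices A.4 and A.5. The examples for $\eta<1$ may have nonconstant $\Sigma_a$.

### 4.3 Large gains

The guarantee in Theorem 3.1 improves as the gain grows, while stability is lost. Two positive results hold at every gain.

**Theorem 4.4 (Convergence by extrapolation).** *For every $\kappa$ there are real weights $w_0,\dots,w_m$, summing to one and depending only on $\kappa$, such that the rule $\Psi\mapsto\sum_jw_j\mathcal T^j\Psi$ converges uniformly at rate $1/2$.*

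**Theorem 4.5 (Average return).** *Let $\alpha$ be constant, $\eta=1/(2+\kappa^2)$ and $|\Psi_0|\le C$. For every Borel score with $|\Phi|\le C$, every $x$, and every $n\ge4(2+\kappa^2)$,*
$$\frac\lambda n\sum_{k=0}^{n-1}\big(Q^\Phi(x)-Q^{\Psi_k}(x)\big)\le\frac{C^2+\lambda\sigma^2}{\alpha}.$$

The proofs are in Appendices A.4 and A.6. With $\alpha$ of order $1/\varepsilon$, damped QSM is therefore $\varepsilon$-optimal on average after $O(\varepsilon^{-2})$ steps, even where its fixed point is unstable.

### 4.4 An explicit example

Take scalar $s$ and $a$, $\Sigma_s=0$, $\Sigma_a=1$, and $\lambda=p(p-1)/2$ with $p>1$. With $u=s+a$, let
$$F=\tfrac12\tanh u-\tfrac\kappa\pi\operatorname{sech}u,\qquad r=\tfrac2\pi\arctan e^u.$$
Under the score $\frac\kappa\pi\operatorname{sech}u$ the reward is a martingale. Hence $Q=r/\lambda$, and this score is aligned. The function $v=(\sinh u-i)^{-p}$ satisfies
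$$\lambda v-\tfrac12v''-\tfrac12\tanh(u)\,v'=ip\operatorname{sech}(u)\,v'.$$
This says that $v'$ is an eigenfunction of the linearized matching step, with eigenvalue $-i\kappa/(p\pi)$. Each step rotates the error by a quarter turn and scales it by $\kappa/(p\pi)$. Letting $p\downarrow1$ gives the threshold $\pi$.

## 5 Conclusion

Alignment with $\nabla_aQ$ determines a unique, nearly optimal score. The worst-case rate at which matching approaches that score depends only on the effective gain and the damping.

These results concern the continuous-time model with exact critics, and a particular environment may tolerate larger gains. We have not settled the endpoint $\kappa=\pi$. We also do not know whether exact matching converges from every initial score, without warm-up, when $1\le\kappa<\pi$.

## A Proofs

The central estimate is Lemma A.6, which confines the spectrum of the linearized update to $\kappa\Lambda$. Appendix A.5 shows that no smaller closed set would do.

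### A.1 Calculus for admissible scores

We represent a score by $\theta=\Sigma_a^{-1}\Psi$ and index everything by $\theta$, so that $\|h\|_\theta^2=\sup_xR_\theta|h|^2$. Let $\mathcal B=\{h:\|h\|_0<\infty\}$. This is a Banach space, because Minkowski's inequality makes every absolutely convergent series converge. We also use its complexification, with a bilinear dot product.

For real $\theta\in\mathcal B$, the strong Markov property makes $\int\theta(X)\cdot dB^a$ a BMO martingale on bounded intervals under $\mathbb P^0_x$. The stochastic exponential of a continuous BMO martingale is a martingale (Kazamaki, 1994, Theorem 2.3). This defines the Markov family $\mathbb P^\theta_x$.

Let $W^\theta$ be its action Brownian motion, so that $dW^\theta=dW^b+(b-\theta)dt$ for $b\in\mathcal B$. The pair $(W^\theta,B^s)$ has the martingale representation property.

We call $\beta$ the *discounted drift* of $Y$ if $\gamma^tY_t-\int_0^t\gamma^u\beta_u\,du$ is a local martingale. Localization gives two facts.

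- **(D1)** If $Y\ge0$ and $\beta\le-f\le0$, then $\mathbb E\int_0^\infty\gamma^tf\,dt\le Y_0$.
- **(D2)** If $Y$ is bounded and $\gamma^t\beta$ is integrable, or bounded below by an integrable process, then $\mathbb E\int_0^\infty\gamma^t\beta\,dt=-Y_0$.

**Lemma A.1.** *Suppose $R_\theta|f|$ is bounded, and let $v=R_\theta f$. There is a Borel field $Dv$ such that, under every $\mathbb P_x^\theta$, a continuous modification of $v(X_t)$ satisfies*
$$dv=(\lambda v-f)\,dt+Dv(X_t)\cdot dW^\theta+U_t\cdot dB^s\tag{6}$$
*for some process $U$. Moreover,*
$$\|Dv\|_\theta^2\le2\|v\|_\infty\,\|R_\theta|f|\|_\infty.\tag{7}$$

*Proof.* By the Markov property, $\gamma^tv(X_t)+\int_0^t\gamma^uf\,du$ is a martingale. Representation gives (6) with a process $H$ in place of $Dv(X)$. The discounted drift of $|v|^2$ is $\lambda|v|^2-2\operatorname{Re}(\bar vf)+|H|^2+|U|^2$. By (D2),
$$\mathbb E\int_0^\infty\gamma^t(|H|^2+|U|^2)\,dt\le2R_\theta|vf|.$$
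It remains to write $H$ as a function of $X$. Let $M_t=v(X_t)-v(X_0)-\int_0^t(\lambda v-f)\,du$, and define the Borel function $H_n(x)=n\,\mathbb E^\theta_x[M_{1/n}W^\theta_{1/n}]$. The Markov property gives
$$H_n(X_t)=\mathbb E\Big[n\int_t^{t+1/n}H_u\,du\,\Big|\,\mathcal F_t\Big].$$
For almost every $t$, the averages converge almost surely to $H_t$. They are dominated by the local Hardy–Littlewood maximal function of $H$, which is square integrable. Conditional dominated convergence gives $H_n(X_t)\to H_t$. Set $Dv=\lim H_n$ where the limit exists, and $Dv=0$ elsewhere. ∎

Since $Dv$ is the density of a covariation, it is linear in $v$ and does not depend on $\theta$.

**Lemma A.2.** *The norms $\|\cdot\|_\theta$, $\theta\in\mathcal B$, are equivalent, and*
$$\|h\|_b^2\le\big(e^{1+\|b-\theta\|_\theta^2/2}-1\big)\|h\|_\theta^2.$$
*In particular, $\|h\|_b\le2\|h\|_\theta$ when $\|b-\theta\|_\theta\le1$.*

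*Proof.* Suppose first that $\|h\|_\theta=1$ and $\|b-\theta\|_\theta<\infty$. Put $v=R_\theta[|h|^2+\frac12|b-\theta|^2]$. Since $ve^{-v}\le1-e^{-v}$, the discounted drift of $1-e^{-v}$ under $\mathbb P^b$ is at most
$$-e^{-v}\big(|h|^2+\tfrac12|b-\theta-Dv|^2\big).$$
By (D1), $R_b|h|^2\le e^{\|v\|_\infty}-1$, which gives the inequality. Taking $\theta=0$ shows that $\|b\|_b<\infty$. We may then exchange $0$ and $b$, which proves equivalence. ∎

Now set
$$q^\theta=\lambda R_\theta r\in[0,1],\qquad Z^\theta=Dq^\theta,\qquad A=\frac\alpha\lambda\Sigma_a^{-2}.$$
Then $0\prec A\preceq\kappa I$, and the matching map becomes $T\theta=AZ^\theta$, a map from $\mathcal B$ to itself. Under $\mathbb P^b$, the discounted drift of $q^\theta$ is $-\lambda r+(b-\theta)\cdot Z^\theta$. So (D2) gives the performance difference identity (compare Kakade and Langford, 2002):
$$q^b-q^\theta=R_b[(b-\theta)\cdot Z^\theta].\tag{8}$$

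**Lemma A.3.** *Let $\theta,b\in\mathcal B$ and $d=\|\theta-b\|_b$. Then*

1. $\|Z^b\|_b\le\frac12$;
2. $R_b|Z^\theta|^2\le\frac38+\frac14R_b|\theta-b|^2$;
3. $\|q^\theta-q^b\|_\infty\le d/2$;
4. $\|Z^\theta-Z^b\|_b\le d$.

*Proof.* For convex $\phi\ge0$ on $[0,1]$, we have $\phi(q)+\phi'(q)(r-q)\le\phi(r)$. Hence the discounted drift of $\phi(q^\theta)$ under $\mathbb P^b$ is at least
$$-\lambda\max\phi+\phi'\,(b-\theta)\cdot Z^\theta+\tfrac12\phi''|Z^\theta|^2.$$
By (D2), its expected discounted integral is nonpositive. Taking $\phi(y)=(y-\frac12)^2$ and $\theta=b$ gives item 1.

Next take $\phi(y)=-\log\cos\big(\frac{2\pi}3(y-\frac12)\big)$. Here $\max\phi=\log2<\frac34$ and $\phi''\ge4+\phi'^2$. The drift is at least $-\frac34\lambda+2|Z^\theta|^2-\frac12|b-\theta|^2$, which gives item 2.

Pinsker's inequality gives
$$|\mathbb E^br(X_t)-\mathbb E^\theta r(X_t)|\le\tfrac12\Big(\mathbb E^b\int_0^t|b-\theta|^2du\Big)^{1/2}.$$
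Integrating against $\lambda\gamma^tdt$ and applying Jensen's inequality gives item 3.

By (7), (8) and item 3, $\|Z^\theta-Z^b\|_b^2\le d^2\|Z^\theta\|_b$. If $d\le\frac32$, item 2 gives $\|Z^\theta\|_b\le1$, and item 4 follows. If $d\ge\frac32$, items 1 and 2 give $\|Z^b\|_b\le d/3$ and $\|Z^\theta\|_b\le2d/3$, and item 4 follows from the triangle inequality. ∎

**Lemma A.4.** *Define $K_\theta h=A\,DR_\theta[h\cdot Z^\theta]$ and $\mathcal N_\theta(h)=T(\theta+h)-T\theta-K_\theta h$. In the norm $\|\cdot\|_\theta$,*
$$\|K_\theta\|\le\kappa,\qquad\|\mathcal N_\theta(h)\|\le\sqrt2\kappa\|h\|^2.$$
*On the ball of radius $\delta\le\frac12$, the map $\mathcal N_\theta$ is $5\sqrt2\kappa\delta$-Lipschitz.*

*Proof.* By (7) and Cauchy–Schwarz, $\|DR_\theta[h\cdot h']\|\le\sqrt2\|h\|\|h'\|$. By (8),
$$\mathcal N_\theta(h)=A\,DR_\theta[h\cdot(Z^{\theta+h}-Z^\theta)].$$
Lemma A.3 now gives both bounds. For $h,h'$ in the ball, Lemma A.3(4) and two applications of Lemma A.2 give $\|Z^{\theta+h}-Z^{\theta+h'}\|_\theta\le4\|h-h'\|_\theta$. The Lipschitz bound follows by bilinearity. ∎

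### A.2 The spectrum of the linearized update

For $z=\xi+i\zeta$, let $\phi_z$ solve
$$\phi''+(2\xi\phi'+\zeta^2\phi)_+=0,\qquad\phi(0)=0,\quad\phi'(0)=1.$$
This solution is $C^2$, concave, and continuous in $z$. Let $\ell(z)\in(0,\infty]$ be its first positive zero.

**Lemma A.5.** *We have $\ell(z)=2g(|\xi/\zeta|)/|\zeta|$ if $\zeta\ne0$, and $\ell(z)=\infty$ if $\zeta=0$. The function $g$ is nondecreasing, with $g(0)=\pi/2$ and $g(1)=2$.*

*Proof.* The ratio $p=\phi'/\phi$ starts at $+\infty$ and solves $p'=-p^2-(2\xi p+\zeta^2)_+$. It reaches $-\infty$ at time
$$\ell(z)=\int_{\mathbb R}\frac{dp}{p^2+(2\xi p+\zeta^2)_+}.$$
This integral diverges if $\zeta=0$. Otherwise, symmetry and scaling reduce to $\zeta=1$ and $\xi=c\ge0$. For $c=0$ the integral is $\pi$.

For $c>0$, the range $p<-1/(2c)$ contributes $2c$, and the range $p>0$ contributes $g(c)-c$. The substitution $p=-1/(2c+u)$ shows that the remaining range also contributes $g(c)-c$. Finally, $g'(c)\ge1-\int_0^\infty2u(1+u^2)^{-2}du=0$, and the two values are direct integrals. ∎

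It follows that $\ell(tz)=\ell(z)/t$ for $t>0$. A nonzero $\mu$ lies in $\kappa\Lambda$ exactly when $\ell(1/\mu)\le\kappa$.

**Lemma A.6.** *Let $\mathcal Z\subset\{z:\ell(z)>\kappa\}$ be compact. For all $\theta\in\mathcal B$ and $z\in\mathcal Z$, the operator $I-zK_\theta$ is invertible. The $\|\cdot\|_\theta$-norm of its inverse is bounded in terms of $\kappa$ and $\mathcal Z$ alone.*

*Proof.* Enlarge $\mathcal Z$ to $[0,1]\cdot\mathcal Z$. By the method of continuity, it suffices to bound $\|h\|_\theta$ by a uniform multiple of $\|h_0\|_\theta$ whenever $h-zK_\theta h=h_0$. Write $q=q^\theta$, $Z=Z^\theta$ and $V=AZ$. Then
$$|V|^2\le\kappa\,V\cdot Z,\qquad0\le V\cdot Z\le\kappa|Z|^2.\tag{9}$$
We work under $\mathbb P^b$ with $b=\theta+\xi V$. Let $G$ be the stochastic exponential of $i\zeta\int V\cdot dW^b$. Its modulus is the increasing process
$$\Gamma_t=\exp\Big(\frac{\zeta^2}2\int_0^t|V|^2du\Big).$$

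**Integrability of $\Gamma$.** Since $\ell(\kappa z)>1$, a multiple of $\phi_{\kappa z}(\cdot+\varepsilon)$, with $\varepsilon$ small, is a concave function $\phi$ on $[0,1]$ satisfying
$$1\le\phi\le N_0,\qquad\phi''+\kappa(2\xi\phi'+\kappa\zeta^2\phi)_+=0.$$
By continuity in $z$ and compactness, one $N_0$ serves for all of $\mathcal Z$. The discounted drift of $\Gamma\phi(q)$, divided by $\Gamma$, is
$$-\lambda[\phi(q)+\phi'(q)(r-q)]+\tfrac12\phi''(|Z|^2+|U|^2)+\xi\phi'\,V\cdot Z+\tfrac12\zeta^2\phi|V|^2.$$
By concavity, the first term is at most $-\lambda\phi(r)\le-\lambda$. By (9) and the equation for $\phi$, the remaining terms have nonpositive sum. So (D1) gives
$$\mathbb E^b\int_0^\infty\lambda\gamma^t\Gamma_t\,dt\le N_0.\tag{10}$$
For $f\ge0$, write $\Gamma_t=1+\int_0^td\Gamma_u$ and use the Markov property and Tonelli's theorem:
$$\mathbb E^b\int_0^\infty\gamma^t\Gamma_tf(X_t)\,dt\le\|R_bf\|_\infty\Big(1+\mathbb E^b\int_0^\infty\gamma^ud\Gamma_u\Big)\le N_0\|R_bf\|_\infty.\tag{11}$$

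**The estimate.** Let $v=R_\theta[h\cdot Z]$, which is bounded. Then $h=h_0+zA\,Dv$, so $h\cdot Z=h_0\cdot Z+zV\cdot Dv$. Under $\mathbb P^b$, the discounted drift of $v$ is $-h_0\cdot Z-i\zeta V\cdot Dv$. By the product rule, that of $Gv$ is $-G\,h_0\cdot Z$.

Stop at bounded localizing times $\tau\uparrow\infty$. The boundary term vanishes in the limit by (10), because $\gamma^\tau\Gamma_\tau\le\int_\tau^\infty\lambda\gamma^t\Gamma_t\,dt$. Hence (11) gives
$$\|v\|_\infty\le N_0\|h_0\|_b\|Z\|_b\le c_0\|h_0\|_\theta.$$
The constant $c_0$ is uniform by Lemma A.2, since $\|Z\|_\theta\le\frac12$ and $\|b-\theta\|_\theta\le|\xi|\kappa/2$.

By (7), $\|Dv\|_\theta^2\le\|v\|_\infty\|h\|_\theta$. Therefore
$$\|h\|_\theta\le\|h_0\|_\theta+|z|\kappa\sqrt{c_0\|h_0\|_\theta\|h\|_\theta},$$
which gives $\|h\|_\theta\le(2+c_0|z|^2\kappa^2)\|h_0\|_\theta$. ∎

### A.3 Proof of Theorem 3.1

**Existence.** We solve $\theta_t=tT\theta_t$ for $t\in[0,1]$, starting from $\theta_0=0$. Suppose $\theta=\theta_t$ is known, and let $t'=t+\varepsilon\le1$. Then $\theta+h$ solves the equation at $t'$ if
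$$h=(I-t'K_\theta)^{-1}\big(\varepsilon T\theta+t'\mathcal N_\theta(h)\big).$$
Lemma A.6 with $\mathcal Z=[0,1]$ bounds the inverse by some $c_1(\kappa)$. Also $\|T\theta\|_\theta\le\kappa/2$. By Lemma A.4, there is $\varepsilon_0(\kappa)>0$ such that, for $\varepsilon\le\varepsilon_0$, the right side is a contraction of the ball of radius $c_1\kappa\varepsilon$. Finitely many steps reach any $t\le1$, and
$$\|\theta_{t+\varepsilon}-\theta_t\|_{\theta_t}\le c_1\kappa\varepsilon.\tag{12}$$

**Identity and uniqueness.** For any aligned $\Psi$, equation (8) reads $Q^\Phi-Q^\Psi=R_\Phi[(\Phi-\Psi)\cdot\Psi/\alpha]$. Completing the square gives (4). The penalized return of $\Phi$ is therefore at most $Q^\Psi$, with equality everywhere exactly when $\Phi=2\Psi$. So the penalized problem has the unique maximizer $2\Psi$. This proves uniqueness and the characterization. Dropping the negative term in (4) gives the bound.

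**Part (b).** Assume statement 1, and let $\Phi$ be Lipschitz with $|\Phi|\le C$. By (8) and Lemma A.3(4),
$$J(\Psi+t(\Phi-\Psi))-J(\Psi)=t\,\nu R_\Psi[(\Phi-\Psi)\cdot\nabla_aQ^\Psi]+O(t^2).$$
The coefficient of $t$ must be nonpositive. Such $\Phi$ are dense in $L^2(\nu R_\Psi)$ among Borel fields bounded by $C$, and $\nabla_aQ^\Psi$ lies in this $L^2$ space. Letting $\Phi$ tend to $C\nabla_aQ^\Psi/|\nabla_aQ^\Psi|$, with $0/0=0$, gives statement 2.

Statement 2 implies statement 3 by (8), since $\nu R_\Phi$ and $\nu R_\Psi$ have the same null sets. Statement 3 clearly implies statement 1. ∎

### A.4 Proofs of the convergence statements

Let $\theta_*=\Sigma_a^{-1}\Psi_\alpha$ and $K=K_{\theta_*}$. Unmarked norms are $\|\cdot\|_{\theta_*}$. Theorem 4.2(a) follows from Lemma A.3(4) with $b=\theta_*$.

**The local bound.** Let $L=(1-\eta)I+\eta K$, and choose $\rho'$ with $\rho(\kappa,\eta)<\rho'<\rho$. If $|\omega|\ge\rho'$, then $\mu=(\omega-1+\eta)/\eta$ lies outside $\kappa\Lambda$. By Lemma A.6, $\omega I-L=\eta\mu(I-K/\mu)$ is invertible, with a uniform bound on the circle $|\omega|=\rho'$. Cauchy's formula gives $\|L^k\|\le N\rho'^k$, where $N$ depends only on $\kappa,\eta,\rho'$.

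The norm $[h]=\sup_k\rho'^{-k}\|L^kh\|$ satisfies $\|h\|\le[h]\le N\|h\|$. By Lemma A.4, the errors $h_k$ of the iteration obey
$$[h_{k+1}]\le\rho'[h_k]+\sqrt2\kappa N[h_k]^2.$$
Induction gives (5) with $\delta=(\rho-\rho')/(\sqrt2\kappa N^2)$.

**The warm-up.** We may assume $\delta\le1$. Choose $M$ with $1/M\le\varepsilon_0$ and $c_1\kappa/M\le\delta/4$. Choose $n$ with $N\rho^n\le\frac14$.

Suppose the current iterate is within $\delta/4$ of $\theta_t$ in $\|\cdot\|_{\theta_t}$, as it is at $t=0$. By (12) and Lemma A.2, it is within $\delta$ of $\theta_{t+1/M}$ in $\|\cdot\|_{\theta_{t+1/M}}$. The local bound applies to the gain $(t+1/M)\alpha$, so $n$ steps reduce this distance to $\delta/4$. Induction completes the proof of uniform convergence in Theorem 4.3.

**The values of $\rho(\kappa,\eta)$.** Since $g\ge\pi/2$, points of $\Lambda$ satisfy $|\mu|\le1/\pi$ and $\operatorname{Re}\mu\le1/(2\pi)$. Since $g(0)=\pi/2$ and $g(1)=2$, the set $\Lambda$ contains $i/\pi$ and $(1+i)/8$. These four facts give the last three assertions of Theorem 4.3, and hence Theorem 4.2(b).

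**Proof of Theorem 4.4.** Let $\Omega$ be a closed $\varepsilon$-neighborhood of $\kappa\Lambda$ that omits $1$. It is star-shaped, so $\Omega\cup\{1\}$ has connected complement. By Runge's theorem there are polynomials $P$ with $P(1)=1$ and $\sup_\Omega|P|$ arbitrarily small. Averaging $P(\mu)$ with $\overline{P(\bar\mu)}$ makes the coefficients $w_j$ real.

Fix a contour in $\Omega\setminus\kappa\Lambda$ surrounding $\kappa\Lambda$. By Cauchy's formula and Lemma A.6, we can choose $P$, depending only on $\kappa$, so that $\|P(K)\|\le\frac14$. By Lemma A.4,
$$\sum_jw_jT^j(\theta_*+h)-\theta_*=P(K)h+O(\|h\|^2),$$
with a constant depending only on $\kappa$. So the rule halves the error on a ball of uniform radius. The warm-up argument applies unchanged. ∎

### A.5 Proofs of the sharpness statements

Fix $\lambda,\sigma$, a constant $\alpha$, and $z=\xi+i\zeta$ with $\ell(z)<\kappa$. We build an environment in which $1/z$ is an eigenvalue of $K$. Its reward depends on the action until Step 5.

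**Step 1: a function on $[0,1]$.** For a scalar function $A$, put $\mathcal L=\partial_y^2+2\xi A\partial_y+\zeta^2A^2$. The function $\phi_{\kappa z}$ changes sign in $(0,1)$. It solves $\mathcal L\phi=0$ when $A=\kappa$ on $\{2\xi\phi_{\kappa z}'+\kappa\zeta^2\phi_{\kappa z}>0\}$ and $A=0$ elsewhere.

Approximate this coefficient in $L^1$ by a smooth $A:[0,1]\to(0,\kappa]$. By Grönwall's inequality, the solution with the same initial data still changes sign in $(0,1)$. By Sturm comparison, the top Dirichlet eigenvalue $\epsilon$ of $\mathcal L$ on $(0,1)$ is then positive. If $\xi=0$, we simply take $A\equiv\kappa$, for which $\epsilon=\kappa^2\zeta^2-\pi^2>0$.

Let $\psi$ be the corresponding positive eigenfunction. It is smooth, with simple zeros at $0$ and $1$. For $\phi=\psi^p$ we compute
$$\frac{\mathcal L\phi}\phi=\frac H{\psi^2},\qquad H=p(p-1)\psi'^2+\big(p\epsilon-(p-1)\zeta^2A^2\big)\psi^2.$$
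Take $p>1$ so close to $1$ that $H>0$ on $[0,1]$. Then $Z=\psi\sqrt{2\lambda/H}$ is smooth on $[0,1]$, and $\frac12Z^2\mathcal L\phi=\lambda\phi$.

**Step 2: the environment.** Put $\Sigma=\sigma\sqrt{\kappa/A}\ge\sigma$, so that $A=\alpha\Sigma^{-2}/\lambda$. Let $y:\mathbb R\to(0,1)$ solve $y'=(Z/\Sigma)(y)$ with $y(0)=\frac12$. Evaluating all functions at $y=y(s_1+a)$, define
$$r=y,\quad\Sigma_s=0,\quad\Sigma_a=\Sigma,$$
$$F_1=-\Sigma AZ-\tfrac12\Sigma^2(Z/\Sigma)',\qquad F_2=\tfrac12\zeta Z^2(A'+2\xi A^2).$$
These coefficients are smooth and Lipschitz. Itô's formula gives
$$dy=Z(\theta-AZ)\,dt+Z\,dW^\theta.$$
Under $\theta=AZ$, the process $y$ is a bounded martingale, so $q^\theta=y$ and $Z^\theta=Z$. Hence $\theta_*=AZ$.

Let $v=\phi(y)\exp\big(is_2-i\zeta\int_0^yA\big)$. Differentiation gives
$$v_{yy}+2zAv_y=\Big(\frac{\mathcal L\phi}\phi-i\zeta(A'+2\xi A^2)\Big)v.$$
Therefore
$$\tfrac12Z^2v_{yy}+F_2v_{s_2}-\lambda v=-z\,hZ,\qquad\text{where }h=AZv_y=A\,Dv.$$
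The field $h$ is bounded, continuous and nonzero. By (D2), $v=zR_{\theta_*}[hZ]$, and so $Kh=h/z$.

**Step 3: rates and instability.** The points $1/z$ with $\ell(z)<\kappa$ are dense in $\kappa\Lambda$. Given $\rho<\rho(\kappa,\eta)$, choose one with $|1-\eta+\eta/z|>\rho$. For $\eta=1$ we may take $\xi=0$, so that $\Sigma_a\equiv\sigma$.

If (5) held, differentiating at $\theta_*$ in the directions $\operatorname{Re}h$ and $\operatorname{Im}h$ would give $\|L^kh\|=O(\rho^k)$. This contradicts $Lh=(1-\eta+\eta/z)h$.

If $\rho(\kappa,\eta)>1$, the same choice gives $L$ spectral radius above one. We then apply Henry (1981, Theorem 5.1.5): zero is an unstable fixed point of any continuous map $h\mapsto Lh+O(\|h\|^2)$ on a real Banach space if $L$ is bounded with spectral radius above one. Lemma A.4 verifies the hypothesis.

**Step 4: generic non-convergence.** Let $\eta=1$ and $\kappa>\pi$, and take $z=i\zeta$ with $\pi/\kappa<\zeta<1$. Then $A\equiv\kappa$ and $F_2=0$, so we drop $s_2$. Consider scores $\theta\in C_0(\mathbb R)$, as functions of $u=s_1+a$.

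The operator
$$\mathcal P_\theta=\lambda-\tfrac12\sigma^2\partial_u^2-(F_1+\sigma\theta)\partial_u$$
has bounded continuous coefficients. It is an isomorphism from $C_0^2=\{v:v,v',v''\in C_0\}$ onto $C_0$, with inverse $R_\theta$. By (8), the function $w=q^\theta-y$ satisfies
$$\mathcal P_\theta w=\sigma(\theta-\theta_*)y',\qquad T\theta=\theta_*+\kappa\sigma w'.\tag{13}$$
So $T$ is a smooth map of $C_0$, with derivative $K_\theta h=\kappa\sigma^2\big(\mathcal P_\theta^{-1}[h\,(q^\theta)']\big)'$.

*The operator $K$ is compact.* For $|h|\le1$, the functions $\mathcal P_{\theta_*}^{-1}[hy']$ are bounded in $C^2_0$ and dominated by $\mathcal P_{\theta_*}^{-1}y'\in C_0$. Their derivatives are therefore equicontinuous and uniformly small at infinity. The eigenfunction of Step 2 also vanishes at infinity, and its eigenvalue has modulus $1/\zeta>1$.

*Every $K_\theta$ has dense range.* We first show that $q=q^\theta$ has $q'>0$. Its equation can be written $(mq')'=2\lambda\sigma^{-2}mw$, with a positive integrating factor $m$.

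Suppose $q'(u_0)\le0$ and $w(u_0)\le0$. Then $w'(u_0)<0$. To the right of $u_0$, as long as $w'<0$, we have $w\le0$, hence $q'\le0$, hence $w'\le-y'<0$. So $w$ decreases strictly on $[u_0,\infty)$, contradicting $w\in C_0$. If instead $w(u_0)\ge0$, the same argument applies to the left.

For $v\in C_c^2$ we may now take $h=\mathcal P_\theta v/q'$, which gives $K_\theta h=\kappa\sigma^2v'$. Such functions are dense in $C_0$.

*Convergent orbits are meagre.* Split $C_0=E_+\oplus E_-$, where $E_+\ne0$ is the spectral subspace of $K$ for eigenvalues of modulus above one. Choose an equivalent norm $\max(|h_+|,|h_-|)$ with
$$|Kh_+|\ge\beta_1|h_+|,\qquad|Kh_-|\le\beta_2|h_-|,\qquad1<\beta_2<\beta_1.$$
On a small closed ball $\mathcal U$ about $\theta_*$, the map $T-K$ has Lipschitz constant below $(\beta_1-\beta_2)/2$. If two points of $\mathcal U$ differ by an element of the open cone $\{|h_+|>|h_-|\}$, then so do their images, and the difference grows by a factor at least $\beta_2$. Their orbits cannot both stay in $\mathcal U$.

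The set $S_n=\{\theta:T^k\theta\in\mathcal U\text{ for all }k\ge n\}$ is closed. Suppose it had an interior point $\theta$. The derivative of $T^n$ at $\theta$ has dense range, so it maps some $h$ into the cone. Then $T^n(\theta+th)-T^n\theta$ lies in the cone for small $t>0$, a contradiction. Hence $\bigcup_nS_n$ is meagre. It contains every initial score whose orbit converges uniformly to $\theta_*$.

*The Q-functions do not converge to $Q^{\Psi_\alpha}$.* Let $d_k=\|T^k\theta-\theta_*\|_\infty$, and let $w_k$ be the solution of (13) for the score $T^k\theta$. Equation (13) and Landau's inequality $\|w'\|_\infty^2\le2\|w\|_\infty\|w''\|_\infty$ give
$$d_{k+1}^2\le c_2\|w_k\|_\infty(1+d_k)(1+d_{k+1}).$$
In particular, $d_{k+1}\le\max\{1,\,2c_2\|w_k\|_\infty(1+d_k)\}$. If $\|w_k\|_\infty\to0$, then $d_k$ is bounded, and the display forces $d_k\to0$.

So outside a meagre set, $Q^{\Psi_k}$ does not converge uniformly to $Q^{\Psi_\alpha}$. The scores then have no limit in $\mathcal B$: by continuity of $T$, any limit would be $\theta_*$, which (2) rules out.

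**Step 5: a reward depending only on the state.** Choose $\delta>0$ small and $\omega>0$ large, so that $\beta=(1-2\delta)\omega/(\lambda+\omega)$ satisfies $\ell(z)<\beta\kappa$. Carry out Steps 1–4 for the gain $\beta\alpha$. Add a state coordinate with
$$F_3=\omega\big(\delta+(1-2\delta)y-s_3\big).$$
Replace the reward by a smooth function $r(s_3)\in[0,1]$ that equals $s_3$ on $[\delta,1-\delta]$.

The strip $\delta\le s_3\le1-\delta$ is invariant. On it, integration by parts gives
$$\lambda R_\theta r=\frac{\lambda s_3+\omega\delta}{\lambda+\omega}+\beta\lambda R_\theta y.$$
The first term has no martingale part. So on the strip, the new iteration with gain $\alpha$ is the old iteration with gain $\beta\alpha$. The aligned scores agree there, because the uniqueness proof applies on any invariant set.

Extending a perturbation by zero off the strip preserves its norm, by the strong Markov property at the entrance time. Errors on the whole space dominate errors on the strip. All the lower bounds therefore transfer, which completes Theorems 4.2 and 4.3. ∎

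### A.6 Proof of Theorem 4.5

We combine the potential argument of Zinkevich (2003) with (8), in the manner of Even-Dar et al. (2009). Lemma A.3 replaces the usual bound on gradients.

Let $b=\Sigma_a^{-1}\Phi$ and $\theta_k=\Sigma_a^{-1}\Psi_k$. In this proof, norms come from the form $\langle h,h'\rangle=R_b[h\cdot A^{-1}h'](x)$. Put $d_k=\|\theta_k-b\|$. Then $\|b\|^2\le C^2/\alpha$ and $d_0^2\le4C^2/\alpha$. By (8), Lemma A.3(2) and $A\preceq\kappa I$,
$$\Delta_k:=(q^b-q^{\theta_k})(x)=\langle b-\theta_k,T\theta_k\rangle,\qquad\|T\theta_k\|^2\le\tfrac38\kappa+\tfrac14\kappa^2d_k^2.$$
Expand $d_{k+1}^2$ and use $2\langle\theta_k-b,\theta_k\rangle=d_k^2+\|\theta_k\|^2-\|b\|^2$:
$$d_{k+1}^2\le d_k^2-2\eta\Delta_k-\eta\big(d_k^2+\|\theta_k\|^2-\|b\|^2\big)+\eta^2\big(\tfrac34\kappa+\tfrac12\kappa^2d_k^2+2\|\theta_k\|^2\big).$$
Since $2\eta\le1$ and $\eta\kappa^2\le1$, the right side is at most $d_k^2-2\eta\Delta_k+\eta\|b\|^2+\frac34\eta^2\kappa$. Summing over $k$ gives
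$$\frac1n\sum_{k<n}\Delta_k\le\frac{C^2}{2\alpha}+\frac38\eta\kappa+\frac{2C^2}{\alpha\eta n}.$$
The claim follows from $\eta n\ge4$ and $\eta\kappa\le1/\kappa=\lambda\sigma^2/\alpha$. ∎
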